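\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\SR}{\mathrm{SR}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Hidden Variances and the Total Variance Barrier:\\ Four Regimes of Minimax Regret in Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In $d$-dimensional linear bandits with total noise variance $\Lambda$, the best known regret for general action sets and hidden variances is $\tilde O(d\sqrt\Lambda)$. \citet{zhao26} showed that revealed variances allow a much smaller simple regret, governed by their harmonic mean, and left the case of hidden variances open.

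We determine the answer for centered noise with i.i.d.\ hidden variances. At long horizons the harmonic mean plays no role. What matters besides $\Lambda$ is the probability $p$ that a round is noiseless. The minimax regret is at most logarithmic in the horizon for $p>1/2$. It has order $\sqrt{d\Lambda}$ for $1/3<p\le1/2$, order $\sqrt{d\Lambda\log d}$ for fixed $0<p\le1/3$, and order $d\sqrt\Lambda$ for $p=0$ (the endpoints need a mild regularity condition). So any positive fraction of unlabelled noiseless rounds saves a factor of almost $\sqrt d$ over the general bound, however large the action set. The reason is algebraic: exponentially many parameters may fit the data, but they have a common set of only $d^{O(1/p)}$ actions that contains an optimum for each. We extend the improvement to nearly noiseless rounds and to contexts from an unknown distribution, and show that a burn-in of $d^{\Omega(1/p)}$ is necessary. When no round is nearly noiseless, we find the finite-horizon minimax simple regret up to logarithms.
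\end{abstract}

\section{Introduction}

A linear bandit with $d$ features, $T$ rounds and a large action set has minimax regret of order $d\sqrt T$, up to logarithms \citep{dani08,abbasi11}. If the noise variance $\sigma_t^2$ changes over time, $T$ can be replaced by $\Lambda=\sum_t\sigma_t^2$, even when the variances are never observed \citep{zhao23}. This is optimal when the action sets may be tailored to the variance sequence \citep{he25}.

\citet{zhao26} pointed out a weakness of $\Lambda$: removing the noise from half of the rounds hardly changes it. For a fixed action set they obtained simple regret of roughly $d(\sum_t\sigma_t^{-2})^{-1/2}$. Their algorithm weights each reward by $\sigma_t^{-2}$, so it must be told the variances. They named unknown variances and random contexts as open problems.

Without the variances, the learner has to recognize accurate rewards from the rewards alone. The usual assumptions in this literature restrict only the mean and the size of the noise. A noisy round may therefore imitate an accurate measurement of a wrong parameter. This raises the following question.
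\begin{center}
\emph{What are accurate rewards worth if the learner is not told which ones they are?}
\end{center}

Let $p$ be the probability that a round is noiseless. Our contributions are as follows.
\begin{itemize}
\item \textbf{Breaking the $d\sqrt\Lambda$ barrier with hidden variances.} For every $p>0$ and every compact action set we obtain regret $O(\sqrt{d\Lambda\log(d)/p})$, plus a term logarithmic in $T$ (Theorem~\ref{thm:upper}). The algorithm reduces the action set to $d^{O(1/p)}$ candidates by the polynomial method.
\item \textbf{Four regimes.} Matching lower bounds show that the rate changes at $p=1/2$, $p=1/3$ and $p=0$ (Theorem~\ref{thm:lower} and Table~\ref{tab}). A noiseless minority improves the dependence on $d$, but not on $T$. The example of half-noiseless rounds lies exactly on the first threshold, where the regret is still $\Theta(\sqrt{d\Lambda})$.
\item \textbf{Nearly noiseless rounds and random contexts.} The improvement extends to simple regret under deterministic variance sequences with small positive variances (Theorem~\ref{thm:robust}), and to action sets drawn from an unknown distribution (Theorem~\ref{thm:context}).
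\item \textbf{Finite horizons.} If no round is nearly noiseless, the minimax simple regret is given by a truncated total variance (Theorem~\ref{thm:horizon}). If some rounds are noiseless, the improved rate can take $d^{\Omega(1/p)}$ rounds to set in (Theorem~\ref{thm:burn}).
\end{itemize}

\begin{table}[t]
\centering
\caption{Cumulative regret with hidden variances as $T\to\infty$, up to universal constants. Here $L=\lfloor1/p\rfloor$. The lower bounds hold for every regular variance law (Section~\ref{sec:prelim}). Our bounds also hold for $T$ times the simple regret.}
\label{tab}
\smallskip
\begin{tabular}{llcc}
\toprule
 & Noiseless fraction & Upper bound & Lower bound\\
\midrule
\citet{zhao23} & any & $\tilde O(d\sqrt\Lambda)$ & --\\
\midrule
This paper & $p>1/2$ & $d(p-\frac12)^{-2}\log T$ & --\\
 & $1/3<p\le1/2$ & $\sqrt{d\Lambda}$ & $\sqrt{d\Lambda}$\\
 & $3\le L\le d$ & $\sqrt{d\Lambda L\log(2ed/L)}$ & $\sqrt{d\Lambda(L+\log d)}$\\
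 & $p=0$ or $L>d$ & $d\sqrt\Lambda$ & $d\sqrt\Lambda$\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Notations.} The letters $c,C$ denote positive universal constants, and $\tilde O$ hides logarithms of the problem parameters. We write $\|a\|_V^2=a^\top Va$ and $\ip{\Theta}{a}=\{\ip\theta a:\theta\in\Theta\}$. For a distribution $\pi$ on actions, $V(\pi)=\sum_a\pi(a)aa^\top$. The point mass at $x$ is $\delta_x$.

\section{Related Work}

\paragraph{Variance-Aware Linear Bandits.}
\citet{kirschner18} and \citet{zhou21} use known variances as regression weights. \citet{zhang21} and \citet{zhao23} handle hidden variances, and \citet{jia24} treat general function classes. The hidden-variance bounds depend on the sequence through $\Lambda$. The lower bound of \citet{he25} offers different action sets at different variance levels, so it does not conflict with our results. The harmonic-mean bounds of \citet{zhao26} are our starting point.

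\paragraph{Estimation with Hidden Variances.}
Under Gaussian or symmetric unimodal noise, a vanishing fraction of accurate samples can be exploited \citep{compton24,han26,compton26}. Our lower bounds show that the picture changes for general centered noise. The closer analogue is then list-decodable learning \citep{charikar17}. Short lists of regression parameters require anti-concentrated covariates \citep{karmalkar19}, which a general action set does not provide. We show that a short list of \emph{actions} exists regardless. That a clean majority suffices is classical in robust statistics \citep{huber64}; see \citet{chen21} for bandits.

\paragraph{The Polynomial Method.}
Our counting lemma adapts the proof by \citet{babai88} of the theorem of \citet{frankl81} on set systems with few intersection sizes. Products of linear forms are also used to cluster subspaces \citep{vidal05}. The stable version combines this idea with the determinant argument for the eluder dimension \citep{russo13}. To our knowledge, the use of these arguments to compress an action set is new.

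\section{Preliminaries}\label{sec:prelim}

Let $d,T\ge2$. The action set $\cA$ is a compact subset of the unit ball of $\R^d$, and $\|\theta^*\|_2\le1$. Let $\nu$ be a law on $[0,\infty)$. Round $t$ proceeds as follows.
\begin{enumerate}
\item The learner selects $a_t\in\cA$.
\item A level $\sigma_t\sim\nu$ is drawn independently of everything so far. It is never revealed.
\item The learner observes $r_t=\ip{\theta^*}{a_t}+\eta_t$.
\end{enumerate}

\begin{assumption}\label{ass}
Given the entire past, $a_t$ and $\sigma_t$, the noise $\eta_t$ has mean zero and variance at most $\sigma_t^2$.
\end{assumption}

\begin{remark}
This is the heavy-tailed model of \citet{zhao26}. The law of $\eta_t$ may depend on $\theta^*$, the action and the past. The model contains $\sigma_t$-sub-Gaussian noise, so all our upper bounds hold for such noise. Remark~\ref{rem:subg} gives the corresponding lower bounds.
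\end{remark}

We assume that $\bar\sigma^2=\E\sigma_t^2$ is positive and finite, and put
\[
\Lambda=T\bar\sigma^2,\qquad p=\nu(\{0\}),\qquad L=\lfloor1/p\rfloor,\qquad \gamma=p-\frac1{L+1}.
\]
If $p>0$ then $\gamma>0$. If $p=0$ we set $L=\infty$. Call $\nu$ \emph{regular} if $1/p$ is not an integer, or if $\nu((0,\sigma_0])=0$ for some $\sigma_0>0$. In particular, every law with $p=0$ and every law with finite support is regular.

Let $\Delta(a)=\max_{b\in\cA}\ip{\theta^*}{b-a}\le2$. The cumulative regret is $R(T)=\E\sum_t\Delta(a_t)$. The simple regret of a final recommendation $\hat a$ is $\SR(T)=\E\Delta(\hat a)$. The minimax values $R^*(T)$ and $\SR^*(T)$ are defined by taking
\[
\sup_{\cA}\ \inf_{\text{policy}}\ \sup_{\theta^*,\ \text{noise}},
\]
where the policy knows $\cA$, $T$ and $\nu$. Recommending a uniformly chosen past action shows that $T\cdot\SR^*(T)\le R^*(T)$. In all upper bounds we work in the span of the actions under consideration.

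\section{Linear Bandits with Noiseless Rounds}

Algorithm~\ref{alg:exact} rests on two principles.

\medskip\noindent\textbf{Lists of Rewards.} If an action is played repeatedly, its true mean appears in more than a $1/(L+1)$ fraction of the rewards. At most $L$ numbers can appear so often.

\medskip\noindent\textbf{Reduction of Actions.} The algorithm collects lists until every action, played or not, has at most $L$ possible means. It then keeps only the actions needed to optimize the remaining parameters.

\begin{algorithm}[h]
\caption{List-Based Action Reduction (\texttt{LAR})}\label{alg:exact}
\begin{algorithmic}[1]
\STATE $\Theta\gets\R^d$ and $w\gets\lceil\gamma^{-2}\log T\rceil$.
\WHILE{some $a\in\cA$ has $|\ip\Theta a|>L$}
\STATE Play $a$ for $w$ rounds. Let $Y$ be the set of rewards seen more than $w/(L+1)$ times.
\STATE $\Theta\gets\{\theta\in\Theta:\ip\theta a\in Y\}$.
\ENDWHILE
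\STATE Let $\cB$ be a smallest nonempty subset of $\cA$ containing an optimal action for every $\theta\in\Theta$.
\STATE Run the finite-action policy of Lemma~\ref{lem:base} on $\cB$.
\end{algorithmic}
\end{algorithm}

\subsection{Case Study on Why Decoding the Parameter Fails}

Let $p=2/5$, $\cA=\{e_1,\dots,e_d\}$ and $\theta^*\in\{0,u\}^d$ with $u$ small. On most noisy rounds the environment reports $0$ or $u$, favoring the wrong value, so that each action shows the two values equally often. It cancels the resulting bias by slightly tilting an occasional large reward. All $2^d$ parameters then fit the same fraction of the rewards exactly.

Yet these $2^d$ parameters need only $d$ actions. To force more, the environment could use sums of $k$ basis vectors as actions. Such an action has $k+1$ possible means, and each must be reported in a fraction $p$ of the rounds to remain plausible. Hence $k\le L-1$, which gives at most $\binom d{L-1}$ actions when $L\le d/2$. Lemma~\ref{lem:count} shows that no action set can force more than $\binom{d+L-1}{L-1}$.

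\subsection{Theoretical Results for LAR}

\begin{theorem}[Regret of \texttt{LAR}]\label{thm:upper}
If $1\le L\le d$, then for every compact action set Algorithm~\ref{alg:exact} satisfies
\[
R(T)\le C\sqrt{h\,d\Lambda}+C\gamma^{-2}\binom{d+L}{L}\log T,
\qquad
h=\begin{cases}0,&L=1,\\ 1,&L=2,\\ L\log(2ed/L),&3\le L\le d.\end{cases}
\]
For every $\nu$, we also have $R^*(T)\le Cd\sqrt\Lambda+Cd^2\log T$.
\end{theorem}

\begin{remark}
A union bound over actions gives regret of order $\sqrt{d\Lambda\log|\cA|}$, which is no better than $d\sqrt\Lambda$ for exponentially large sets. Theorem~\ref{thm:upper} does not depend on $|\cA|$. For fixed $p$ its second term is polynomial in $d$, so the improvement occurs at polynomial horizons.
\end{remark}

\section{Nearly Noiseless Rounds and Random Contexts}

\subsection{A Stable Reduction for Deterministic Variance Sequences}

In this subsection $\sigma_1,\dots,\sigma_T$ is a hidden deterministic sequence and $\Lambda=\sum_t\sigma_t^2$. We assume that
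\begin{equation}\label{eq:window}
\text{every $w$ consecutive rounds contain at least $pw$ rounds with $\sigma_t\le q$.}
\end{equation}
Define $L$ and $\gamma$ from this $p>0$ as before. Given $\delta\in(0,1)$, let $N=(5d)^{2L}$ and $J=\lceil2\log_2T\rceil$. Let $K$ be the smallest odd integer that is at least $32\log(4(J+1)N/\delta)$.

\paragraph{Median estimator.}
By the Kiefer--Wolfowitz theorem \citep[Theorem~21.1]{ls20}, there is a design $\pi$ on at most $d(d+1)/2$ actions with $\|a\|^2_{V(\pi)^{-1}}\le d$ for all $a\in\cA$. Let $n=\lfloor T/(3K)\rfloor$. Fix a sequence of $n$ actions containing each $a$ at least $n\pi(a)/2$ times. The routine \textsc{Est} plays $K$ independent, uniformly random cyclic shifts of this sequence. It computes the least-squares estimate $\hat\theta_k$ in each block and returns $\hat\mu(a)=\operatorname{median}_k\ip{\hat\theta_k}a$.

\paragraph{Spanner.}
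We use actions $b_1,\dots,b_d$ such that every action is a linear combination of them with coefficients in $[-1,1]$. A basis of maximal volume has this property \citep{awerbuch08}.

\begin{algorithm}[h]
\caption{Stable \texttt{LAR}}\label{alg:robust}
\begin{algorithmic}[1]
\STATE Run \textsc{Est}, and define $\tilde\theta$ by $\ip{\tilde\theta}{b_i}=\hat\mu(b_i)$ for all $i$.
\FOR{$\eps=1,2^{-1},\dots,2^{-J}$}
\STATE $\Theta\gets\{\theta:\max_{a\in\cA}|\ip{\theta-\tilde\theta}a|\le d\eps\}$ and $\cB_\eps\gets\emptyset$.
\WHILE{$F=\{\theta\in\Theta:\max_{a\in\cA}\ip\theta a\ge\ip\theta b+\eps\text{ for all }b\in\cB_\eps\}$ is nonempty}
\STATE Choose $(\theta,a)\in F\times\cA$ maximizing $\ip\theta a$. Add $a$ to $\cB_\eps$ and play it for $w$ rounds.
\STATE $Y\gets\{y:\text{more than $w/(L+1)$ of these rewards lie within $\eps/N$ of $y$}\}$.
\STATE $\Theta\gets\{\theta'\in\Theta:\ip{\theta'}a\in Y\}$.
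\ENDWHILE
\ENDFOR
\STATE Run \textsc{Est} again on the last $Kn$ rounds. Recommend a maximizer $\hat a$ of $\hat\mu$ over $\bigcup_\eps\cB_\eps$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Simple regret of stable \texttt{LAR}]\label{thm:robust}
Assume \eqref{eq:window} with $w\ge2\gamma^{-2}\log(2N/\delta)$, and let $T\ge12(JNw+Kd^2)$. With probability at least $1-\delta$, Algorithm~\ref{alg:robust} satisfies
\[
\Delta(\hat a)\le\frac CT\sqrt{d\Lambda\Big(L\log d+\log\frac J\delta\Big)}+\frac{3(5d)^{2L}}{\sqrt\gamma}\,q+\frac2{T^2}.
\]
\end{theorem}

\begin{remark}
The algorithm needs neither $\Lambda$ nor $q$. For fixed $p$, it is enough that $q$ be smaller than the target accuracy by a polynomial factor in $d$.
\end{remark}

\subsection{Contexts from an Unknown Distribution}

We return to $\sigma_t\sim\nu$. Now each round begins by showing a finite action set $\cA_t$ of arbitrary size in the unit ball. The set is drawn from a fixed unknown distribution, independently of the past. Regret is measured against the best action of $\cA_t$. An action may never recur, so its list cannot be found by repetition.

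\begin{theorem}\label{thm:context}
If $p>0$, there is a policy whose regret, for every context distribution, is
\[
\tilde O\Big(\sqrt{(L-1)\,d\Lambda}+\gamma^{-2}d^{O(L^2)}\Big).
\]
\end{theorem}

A fixed action set is a special context distribution, so the lower bounds below apply here too.

\section{Lower Bounds}

\begin{theorem}[Lower bound for every regular law]\label{thm:lower}
If $\nu$ is regular and $p\le1/2$, then
\[
\liminf_{T\to\infty}\frac{T\cdot\SR^*(T)}{\sqrt{d\Lambda}}\ \ge\ c\cdot
\begin{cases}1,&L=2,\\ \sqrt{\min\{L,d\}+\log d},&3\le L\le\infty.\end{cases}
\]
\end{theorem}

Together with Theorem~\ref{thm:upper}, this proves Table~\ref{tab}.

\begin{remark}\label{rem:subg}
Suppose that $1/p$ is not an integer. Then the noise in our construction is bounded independently of $T$. The theorem also holds for $\sigma_t$-sub-Gaussian noise if $\bar\sigma^2$ is replaced by $(1-Lp)\sup_\tau\tau^2\nu([\tau,\infty))$, where $Lp=0$ if $p=0$. So the harmonic mean is unattainable in the sub-Gaussian model as well.
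\end{remark}

The next result allows $\nu$ to depend on $d$ and $T$. Define
\[
G(\tau)=\E_{\sigma\sim\nu}\min\{\tau,\sigma^2/\tau\},\qquad
\Gamma=\inf\Big\{G(\tau)+\frac{d\tau}T:\ \tau>0,\ \nu([0,\tau])\ge\tfrac34\Big\}.
\]

\begin{theorem}[Finite-horizon rate]\label{thm:horizon}
Let $T\ge Cd\log^2T$. For every $\nu$,
\[
\SR^*(T)\le C\sqrt d\,\Gamma\log^2T+T^{-2}.
\]
If $\nu([0,\Gamma/4])=0$ and $\sqrt d\,\Gamma\le1$, then also $\SR^*(T)\ge c\sqrt d\,\Gamma/\log^{3/2}T$.
\end{theorem}

\begin{remark}
Taking $\tau=\bar\sigma\sqrt{T/d}$ gives $\Gamma\le2\bar\sigma\sqrt{d/T}$. Hence the first condition holds whenever $\sigma_t\ge\bar\sigma\sqrt{d/T}$ almost surely. If $\nu$ is the empirical law of a sequence with $k$ levels above $\tau$, then
\[
TG(\tau)+d\tau=(d+k)\tau+\tau^{-1}\sum_{t:\,\sigma_t\le\tau}\sigma_t^2.
\]
So the only gain over $d\sqrt\Lambda/T$ comes from discarding the largest variances. For example, let $\sigma_t^2=T^{-1/3}$ with a fixed probability in $(0,1)$, and $\sigma_t^2=1$ otherwise. With revealed variances the simple regret is $\tilde O(dT^{-2/3})$ \citep{zhao26}. With hidden variances it is $\tilde\Theta(dT^{-1/2})$ for $T\gg d^2$.
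\end{remark}

Finally, the exponent $L$ in the second term of Theorem~\ref{thm:upper} has the right order.

\begin{theorem}[Burn-in]\label{thm:burn}
Let $\nu=p\delta_0+(1-p)\delta_1$. Let $\ell,k\ge1$ and $m\ge8$ be integers with $p\le1/(4\ell+2)$ and $km\le d$. If $\ell d^2\le T\le\frac14(m/(2k))^{\ell+1}$, then
\[
\SR^*(T)\ge\frac k{24}\sqrt{\frac m{\ell T}}.
\]
\end{theorem}

\begin{remark}
Fix a small $p>0$ and the largest admissible $\ell$. For large $d$, take $k=\lfloor d^{1/3}/2\rfloor$ and $m=\lfloor d/k\rfloor$. Then $R^*(T)\ge cd^{2/3}\sqrt{T/\ell}$ for $\ell d^2\le T\le d^{(\ell+1)/3}/4$. A bound with leading term $O_p(\sqrt{d\Lambda\log d})$ therefore needs an additive term $d^{\Omega(1/p)}$. This construction uses noise whose magnitude grows with $T$.
\end{remark}

\section{Conclusion and Future Work}

With hidden variances and general centered noise, the long-horizon regret is governed by the arithmetic mean of the variances and the integer $\lfloor1/p\rfloor$. A minority of noiseless rounds may leave the parameter undetermined, but it always leaves few relevant actions.

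Several questions remain open. When $L$ grows with $d$, our bounds can differ by a factor of up to $\sqrt{\log d}$. We do not know the best coefficient of $q$ in Theorem~\ref{thm:robust}, or whether the burn-in is necessary for sub-Gaussian noise. Our reductions take $p$ as an input, and we make no claim of computational efficiency.

\begin{thebibliography}{99}\small
\bibitem[Abbasi-Yadkori et al.(2011)]{abbasi11} Y. Abbasi-Yadkori, D. P\'al, C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem[Audibert and Bubeck(2009)]{audibert09} J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. \emph{COLT}, 2009.
\bibitem[Awerbuch and Kleinberg(2008)]{awerbuch08} B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. Syst. Sci.}, 2008.
\bibitem[Babai(1988)]{babai88} L. Babai. A short proof of the nonuniform Ray-Chaudhuri--Wilson inequality. \emph{Combinatorica}, 1988.
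\bibitem[Bubeck et al.(2013)]{bubeck13} S. Bubeck, N. Cesa-Bianchi, G. Lugosi. Bandits with heavy tail. \emph{IEEE Trans. Inf. Theory}, 2013.
\bibitem[Charikar et al.(2017)]{charikar17} M. Charikar, J. Steinhardt, G. Valiant. Learning from untrusted data. \emph{STOC}, 2017.
\bibitem[Chen et al.(2021)]{chen21} S. Chen, F. Koehler, A. Moitra, M. Yau. Online and distribution-free robustness: Regression and contextual bandits with Huber contamination. \emph{FOCS}, 2021.
\bibitem[Compton and Schramm(2026)]{compton26} S. Compton, T. Schramm. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.
\bibitem[Compton and Valiant(2024)]{compton24} S. Compton, G. Valiant. Near-optimal mean estimation with unknown, heteroskedastic variances. \emph{STOC}, 2024.
\bibitem[Dani et al.(2008)]{dani08} V. Dani, T. Hayes, S. Kakade. Stochastic linear optimization under bandit feedback. \emph{COLT}, 2008.
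\bibitem[de Caen(2000)]{decaen00} D. de Caen. Large equiangular sets of lines in Euclidean space. \emph{Electron. J. Combin.}, 7:R55, 2000.
\bibitem[Foster et al.(2020)]{foster20} D. Foster, C. Gentile, M. Mohri, J. Zimmert. Adapting to misspecification in contextual bandits. \emph{NeurIPS}, 2020.
\bibitem[Frankl and Wilson(1981)]{frankl81} P. Frankl, R. Wilson. Intersection theorems with geometric consequences. \emph{Combinatorica}, 1981.
\bibitem[Han et al.(2026)]{han26} Y. Han, A. Shetty, J. Shkrob. An empirical Bayes perspective on heteroskedastic mean estimation. arXiv:2603.13499.
\bibitem[He and Gu(2025)]{he25} J. He, Q. Gu. Variance-dependent regret lower bounds for contextual bandits. arXiv:2503.12020.
\bibitem[Huber(1964)]{huber64} P. Huber. Robust estimation of a location parameter. \emph{Ann. Math. Statist.}, 1964.
\bibitem[Jia et al.(2024)]{jia24} Z. Jia, J. Qian, A. Rakhlin, C.-Y. Wei. How does variance shape the regret in contextual bandits? arXiv:2410.12713.
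\bibitem[Karmalkar et al.(2019)]{karmalkar19} S. Karmalkar, A. Klivans, P. Kothari. List-decodable linear regression. \emph{NeurIPS}, 2019.
\bibitem[Kirschner and Krause(2018)]{kirschner18} J. Kirschner, A. Krause. Information directed sampling and bandits with heteroscedastic noise. \emph{COLT}, 2018.
\bibitem[Lattimore and Szepesv\'ari(2020)]{ls20} T. Lattimore, C. Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem[Lattimore et al.(2020)]{lsw20} T. Lattimore, C. Szepesv\'ari, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. \emph{ICML}, 2020.
\bibitem[Russo and Van Roy(2013)]{russo13} D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. \emph{NeurIPS}, 2013.
\bibitem[Simchi-Levi and Xu(2022)]{simchi22} D. Simchi-Levi, Y. Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. \emph{Math. Oper. Res.}, 2022.
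\bibitem[Vidal et al.(2005)]{vidal05} R. Vidal, Y. Ma, S. Sastry. Generalized principal component analysis. \emph{IEEE TPAMI}, 2005.
\bibitem[Wei and Srivastava(2021)]{wei21} L. Wei, V. Srivastava. Minimax policy for heavy-tailed bandits. \emph{IEEE Control Syst. Lett.}, 2021.
\bibitem[Zhang et al.(2021)]{zhang21} Z. Zhang, J. Yang, X. Ji, S. Du. Improved variance-aware confidence sets for linear bandits and linear mixture MDP. \emph{NeurIPS}, 2021.
\bibitem[Zhao et al.(2023)]{zhao23} H. Zhao, J. He, D. Zhou, T. Zhang, Q. Gu. Variance-dependent regret bounds for linear bandits and reinforcement learning: Adaptivity and computational efficiency. \emph{COLT}, 2023.
\bibitem[Zhao et al.(2026)]{zhao26} H. Zhao, T. Jin, W. Wang, V. Y. F. Tan, P. Xu, Q. Gu. Breaking the total variance barrier: Sharp sample complexity for linear heteroscedastic bandits with fixed action set. arXiv:2607.23679.
\bibitem[Zhou et al.(2021)]{zhou21} D. Zhou, Q. Gu, C. Szepesv\'ari. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. \emph{COLT}, 2021.
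\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:upper}}

\begin{lemma}[Few values imply few optimal actions]\label{lem:count}
Let $\Theta\subset\R^d$ satisfy $|\ip\Theta a|\le L$ for every $a\in\cA$. Then some $\cB\subset\cA$ with $|\cB|\le\binom{d+L-1}{L-1}$ contains an optimal action for every $\theta\in\Theta$.
\end{lemma}

\begin{proof}
A linear function on $\cA$ is determined by its values on at most $d$ actions. So $\Theta$ induces finitely many such functions, and some finite set contains an optimum for each. Let $\cB=\{b_1,\dots,b_n\}$ be a smallest such set. By minimality, for each $i$ there is $\theta_i\in\Theta$ whose only optimal action in $\cB$ is $b_i$. Order the indices so that $y_i=\ip{\theta_i}{b_i}$ is nonincreasing. For $j>i$ we have $\ip{\theta_j}{b_i}<y_j\le y_i$. Therefore
\[
P_i(\theta)=\prod_{y\in\ip\Theta{b_i},\ y\ne y_i}\big(\ip\theta{b_i}-y\big)
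\]
satisfies $P_i(\theta_i)\ne0$ and $P_i(\theta_j)=0$ for $j>i$. These polynomials are thus linearly independent. They have degree at most $L-1$, and the space of such polynomials has dimension $\binom{d+L-1}{L-1}$.
\end{proof}

We also need standard regret bounds in a form that allows martingale noise with two moments and loses no factor $\log T$. Part (a) adapts MOSS \citep{audibert09,wei21} using medians of means \citep{bubeck13}. Parts (b) and (c) combine the log-determinant barrier of \citet{foster20} with the epoch argument of \citet{simchi22}.

\begin{lemma}\label{lem:base}
Suppose that, given the past and the action, the noise has mean zero and variance at most a known $v>0$. There are policies with regret at most
\begin{enumerate}
\item[(a)] $C\sqrt{vNT}+CN\log T$ on $N$ actions;
\item[(b)] $C\sqrt{vdT\log(2N)}+CN\log(2N)\log T$ on $N$ actions;
\item[(c)] $Cd\sqrt{vT}+Cd^2\log T$ on any compact action set.
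\end{enumerate}
\end{lemma}

\begin{proof}
Consider an odd number $K$ of successive estimates, each with conditional mean squared error at most $s^2$. Chebyshev's inequality and a union bound over subsets give
\begin{equation}\label{eq:median}
\PP(\text{their median has error greater than }xs)\le(2/x)^K\qquad(x\ge1).
\end{equation}

(a) We may assume $T>N$. Let $J=\lceil\log_2(T/N)\rceil$, $K_j=5+2(J-j)_+$ and $s_j=\sqrt{v/2^j}$. Batch $j\ge0$ of an action consists of $K_j$ blocks of $2^j$ plays. After this batch, the index of the action is the median of the block means plus $4s_j$. Play batch $0$ of every action. From then on, always play the next batch of an action with the largest index.

Let $Z_{a,j}$ be the amount by which the absolute error of the median exceeds $4s_j$. Set it to zero if there is no excess or the batch is not completed. Integrating \eqref{eq:median} shows that its expectation, given the start of the batch, is at most $2^{-K_j}s_j$. For an optimal action $a^*$, the sum $Z=\sum_jZ_{a^*,j}$ thus has $\E Z\le C\sqrt{vN/T}$.

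When batch $j+1$ of $a$ starts, comparing indices gives $\Delta(a)\le Z+8s_j+Z_{a,j}$. That batch has length at most $2^{j+1}K_j$. Hence
\[
R(T)\le2NK_0+T\,\E Z+18\sqrt v\;\E\sum_{(a,j)\text{ completed}}K_j2^{j/2}.
\]
The terms with $j\le J$ sum to at most $CN2^{J/2}\le C\sqrt{NT}$. The others sum to at most $C\sum_a\sqrt{T_a}\le C\sqrt{NT}$, where $T_a$ is the number of plays of $a$.

(b) and (c). In epoch $m\ge0$ let $n=2^m$. For (b), let $\eps_m=\sqrt{vd/n}$ and let $K$ be the smallest odd integer that is at least $\log_2N+3$. For (c), let $\eps_m=d\sqrt{v/n}$ and $K=5$. We maintain a continuous gap estimate $g_m\ge0$ with minimum zero, starting from $g_0=0$. Let $\pi$ maximize $\log\det V(\pi)-(d/\eps_m)\E_\pi g_m$. First-order optimality gives
\[
\|a\|^2_{V(\pi)^{-1}}+\frac d{\eps_m}\E_\pi g_m\le d+\frac d{\eps_m}g_m(a)\qquad\text{for all }a.
\]
Thus $\E_\pi g_m\le\eps_m$ and $\|a\|^2_{V(\pi)^{-1}}\le d(1+g_m(a)/\eps_m)$. The support size $S$ of $\pi$ is at most $N$ in (b). In (c) we can take $S\le Cd^2$ by Carath\'eodory's theorem.

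Play $K$ blocks, each containing $\lceil n\pi(a)\rceil$ plays of every $a$. Let $\hat\theta_k$ be their least-squares estimates. Given the start of block $k$,
\[
\E\ip{\hat\theta_k-\theta^*}a^2\le\frac vn\|a\|^2_{V(\pi)^{-1}},\qquad
\E\|\hat\theta_k-\theta^*\|^2_{V(\pi)}\le\frac{vd}n.
\]
For (b), let $\hat\mu(a)=\operatorname{median}_k\ip{\hat\theta_k}a$. For (c), let $\hat\mu(a)=\ip{\hat\theta}a$, where $\hat\theta$ is the center of a smallest $V(\pi)$-ball containing three of the estimates. In both cases there is a random variable $\xi$ with conditional second moment at most $C$ such that
\[
|\hat\mu(a)-\ip{\theta^*}a|\le\xi\sqrt{\eps_m(\eps_m+g_m(a))}\qquad\text{for all }a.
\]
Indeed, in (b), \eqref{eq:median} gives $\PP(\xi>x)\le N(2/x)^K\le(4/x)^3$ for $x\ge4$. In (c), if three estimates lie within distance $y$ of $\theta^*$, then $\hat\theta$ lies within $2y$. This gives $\PP(\xi>2x)\le10x^{-6}$.

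Set $g_{m+1}=\max\hat\mu-\hat\mu$ and
\[
Z_m=\max_a\max\{g_m(a)-2\Delta(a),\ \Delta(a)-2g_m(a)\}.
\]
By the AM--GM inequality, the error of $\hat\mu(a)$ is at most $(\eps_m+g_m(a))/24+6\xi^2\eps_m$. This is at most $\Delta(a)/12+W$, where $W=Z_m/24+(1+6\xi^2)\eps_m$. Hence $\max\hat\mu$ is within $W$ of the optimal mean, and $|g_{m+1}-\Delta|\le\Delta/12+2W$. It follows that $Z_{m+1}\le4W$, and by induction $\E Z_m\le2\cdot6^{-m}+C\eps_m$.

Epoch $m$ costs at most $K(2^m(2\eps_m+Z_m)+2S)$. We may assume $T\ge K$, so only epochs with $2^m\le2T/K$ are started. Summing proves both bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
In each iteration $|Y|\le L$. The polynomial $\prod_{y\in Y}(\ip\theta a-y)$ vanishes on the new $\Theta$. It does not vanish on all of the old $\Theta$, on which $a$ took more than $L$ values. So the space of polynomials of degree at most $L$ that vanish on $\Theta$ grows strictly. There are therefore at most $\binom{d+L}L$ iterations, each costing at most $2w$.

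An iteration keeps $\theta^*$ if more than $w/(L+1)$ of its rounds are noiseless. By Hoeffding's inequality this fails with probability at most $e^{-2\gamma^2w}\le T^{-2}$. Failures thus add at most $2$ to the regret. Otherwise $\cB$ contains an optimal action, and Lemma~\ref{lem:count} bounds its size.

If $L=1$, then $|\cB|=1$. If $L=2$, then $|\cB|\le d+1$, and we use Lemma~\ref{lem:base}(a) with $v=\bar\sigma^2$. If $3\le L\le d$, then $|\cB|\le(2ed/L)^L$, and we use part (b). The additive terms are absorbed because $|\cB|\log(2|\cB|)\le L\binom{d+L}L$ and $L\le1/\gamma$. The last claim of the theorem is part (c).
\end{proof}

\section{Proof of Theorem \ref{thm:robust}}

\begin{lemma}\label{lem:loop}
For each $\eps$ and any rewards, the while loop of Algorithm~\ref{alg:robust} has fewer than $N$ iterations.
\end{lemma}

\begin{proof}
The sets $F$ are compact, so the maximizers exist. Suppose that the loop selects $(\theta_i,a_i)$ for $i=1,\dots,N$. Put $H=(5d)^L$, so that $N=H^2$, and $\rho=\eps/N$. Since $F$ only shrinks, $y_i=\ip{\theta_i}{a_i}$ is nonincreasing. For $j>i$, the definition of $F$ gives
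\[
\ip{\theta_j}{a_i}\le y_j-\eps\le y_i-\eps.
\]
Choose a maximal subset $Y_i$ of the $i$th set $Y$ whose points are more than $2\rho$ apart. Distinct points of $Y_i$ are supported by disjoint sets of rewards, so $|Y_i|\le L$. For $j>i$, the number $\ip{\theta_j}{a_i}$ is within $2\rho$ of some $y\in Y_i$, and this $y$ is at most $y_i-\eps/2$. Define
\[
M_{ij}=\prod_{y\in Y_i,\ y\le y_i-\eps/2}\frac{\ip{\theta_j}{a_i}-y}{y_i-y}\qquad(1\le i,j\le N).
\]
Since $|\ip{\theta_j-\theta_i}{a_i}|\le2d\eps$, each factor has absolute value at most $1+4d\le5d$. For $j>i$, one factor has absolute value at most $4/N$. Therefore
\[
M_{ii}=1,\qquad|M_{ij}|\le H,\qquad\sum_{j>i}M_{ij}^2\le N\Big(\frac4{5dH}\Big)^2\le\frac12.
\]
Each row evaluates a polynomial of degree at most $L$ at the points $\theta_j$. So $r=\operatorname{rank}M\le\binom{d+L}L\le(2d)^L\le0.4H$.

Express the columns of $M$ in a maximal-volume basis of columns. This gives $M_{ij}=\ip{u_i}{x_j}$ with $x_j\in[-1,1]^r$ and $u_i\in[-H,H]^r$. Let $\lambda=1/(2rH^2)$ and $V_i=\lambda I+\sum_{j>i}x_jx_j^\top$. Then $\|u_i\|_{V_i}\le1$, so $M_{ii}=1$ forces $\|x_i\|_{V_i^{-1}}\ge1$. Thus $\det V_{i-1}\ge2\det V_i$. Bounding $\det V_0$ through the trace, we obtain
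\[
2^{H^2}=2^N\le(1+N/\lambda)^r\le(1+0.8H^5)^{0.4H}\le H^{2H}.
\]
This is false because $H\ge10$.
\end{proof}

The following form of the median bound is immediate from the Azuma--Hoeffding inequality.

\begin{lemma}\label{lem:mom}
Consider an odd number $K$ of successive estimates. Suppose that, outside a fixed set of at most $K/4$ indices, each has error greater than $x$ with conditional probability at most $1/8$. Then their median has error greater than $x$ with probability at most $e^{-K/32}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:robust}]
By Lemma~\ref{lem:loop}, the loops use at most $(J+1)Nw\le T/3$ rounds. Also $n\ge T/(6K)\ge d(d+1)$. So the sequence used by \textsc{Est} exists, and its Gram matrix satisfies $V\succeq nV(\pi)/2$.

Fix an action $a$ and a block with total variance $\Lambda_k$. The error of the block is $\sum_t(a^\top V^{-1}a_t)\eta_t$. Averaged over the cyclic shift, its second moment is at most $\|a\|^2_{V^{-1}}\Lambda_k/n\le2d\Lambda_k/n^2$. At most $K/4$ blocks have $\Lambda_k>4\Lambda/K$. By Chebyshev's inequality and Lemma~\ref{lem:mom}, the error of $\hat\mu(a)$ is at most
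\[
\eps_0=48\sqrt{dK\Lambda}/T,
\]
except with probability $e^{-K/32}$. The final candidates are fixed before the second call to \textsc{Est}. So with probability at least $1-\delta/2$, this bound holds for the spanner in the first call and for all candidates in the second. In particular, $\max_a|\ip{\tilde\theta-\theta^*}a|\le d\eps_0$.

Let $\eps^*=\max\{\eps_0,\ Nq\sqrt{2/\gamma},\ T^{-2}\}$. If $\eps^*>1$, the theorem is trivial. Otherwise consider a grid value $\eps\in[\eps^*,2\eps^*]$. Its initial set $\Theta$ contains $\theta^*$. A round with $\sigma_t\le q$ has $|\eta_t|>\eps/N$ with conditional probability at most $\gamma/2$. In one iteration, this happens fewer than $\gamma w$ times except with probability $e^{-\gamma^2w/2}\le\delta/(2N)$. Then more than $(p-\gamma)w=w/(L+1)$ rewards are within $\eps/N$ of the true mean, and $\theta^*$ is kept.

If $\theta^*$ is kept until $F$ is empty, some $b\in\cB_\eps$ has $\Delta(b)<\eps$. Hence $\Delta(\hat a)\le2\eps^*+2\eps_0$ with probability at least $1-\delta$. This gives the stated bound.
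\end{proof}

\section{Proof of Theorem \ref{thm:context}}

We first treat small action sets, using the largest-uncertainty rule of \citet{zhao26} within blocks.

\begin{lemma}\label{lem:ctx}
Assume the noise condition of Lemma~\ref{lem:base}, and let the action sets be i.i.d.\ with at most $N$ elements. Put $\iota=2d\log(1+T/v)$. Some policy has regret at most
\[
C\sqrt{v\iota T\log(NT)}+C(1+\iota)\log(NT)\log T.
\]
\end{lemma}

\begin{proof}
Let $K$ be the smallest odd integer that is at least $32\log(NT^3)$. Phase $j\ge0$ has $K$ blocks of $n=2^j$ rounds. It uses a pruning rule $A\mapsto A^{(j)}$ fixed before the phase, with $A^{(0)}=A$. In each block, start from $V=vI$. In each round, play an action of $\cA_t^{(j)}$ maximizing $\|a\|_{V^{-1}}$, and add $aa^\top$ to $V$. Let $V_k$ and $\hat\theta_k$ be the final matrix and ridge estimate of block $k$. Put
\[
\omega_k(A)=\max_{a\in A^{(j)}}\|a\|_{V_k^{-1}},\qquad \omega=\frac1K\sum_k\omega_k,\qquad\hat\mu(a)=\operatorname{median}_k\ip{\hat\theta_k}a.
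\]
Let $A^{(j+1)}$ consist of the actions of $A^{(j)}$ whose estimate is within $32\sqrt v\,\omega(A)$ of the largest estimate in $A^{(j)}$.

Condition on all contexts and on the past before the phase. The noise condition is preserved, and the actions of the phase are now fixed. At an action $a$, the ridge bias is at most $\sqrt v\|a\|_{V_k^{-1}}$ and the variance is at most $v\|a\|^2_{V_k^{-1}}$. So block $k$ has error greater than $4\sqrt v\|a\|_{V_k^{-1}}$ with conditional probability at most $1/9$. At most $K/4$ blocks have $\omega_k(A)>4\omega(A)$.

By Lemma~\ref{lem:mom} and a union bound, with probability at least $1-1/T$ the error of $\hat\mu$ on $A^{(j)}$ is at most $16\sqrt v\,\omega(A)$, for all phases and all later contexts $A$. Then optimal actions are never pruned, and all gaps in $A^{(j+1)}$ are at most $64\sqrt v\,\omega(A)$.

Within a block, $\sum_t\min\{1,\|a_t\|^2_{V^{-1}}\}\le\iota$ by the elliptical potential lemma \citep{abbasi11}. Since $V$ increases and the contexts are i.i.d., a fresh context satisfies $\E\min\{1,\omega_k(A)^2\}\le\iota/n$. As $\omega_k\le v^{-1/2}$, we get $\sqrt v\,\E\omega(A)\le\sqrt{v\iota/n}+\iota/n$. Phase $j+1$ therefore costs at most $128K(\sqrt{v\iota n}+\iota)$. Phase $0$ costs at most $2K$, and the failure event costs at most $2$. Summing over phases proves the lemma.
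\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:context}]
Let $\phi(a)\in\R^r$ be the vector of monomials of degree $D=L(L+1)/2$, so $r\le d^D$. Let $w=\lceil C\gamma^{-2}(r\log(r/\gamma)+\log T)\rceil$, with $C$ large enough that $(wr+1)^re^{-2\gamma^2w}\le T^{-2}$.

\textbf{Step 1 (probes).} Keep $w$ initially empty baskets of actions. Call a set $A$ \emph{covered} if, for every basket, $\phi(A)$ lies in the span of the images of that basket. When $\cA_t$ is not covered, play an action that enlarges the span of some basket, and add it to that basket only. Call such a round a \emph{probe}. There are at most $wr$ probes, and they depend only on the contexts.

\textbf{Step 2 (few values).} For a tuple $\vartheta=(\theta_0,\dots,\theta_L)$, the product $Q_\vartheta(a)=\prod_{i<j}\ip{\theta_i-\theta_j}a$ is linear in $\phi(a)$. At a given time, let $I_\vartheta$ be the set of past probes with $Q_\vartheta(a_t)\ne0$. Define
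\[
\Theta=\Big\{\theta:\ \#\{t\in I_\vartheta:r_t=\ip\theta{a_t}\}>\frac{|I_\vartheta|}{L+1}\ \text{ for all $\vartheta$ with }|I_\vartheta|\ge w\Big\}.
\]
The probes outside $I_\vartheta$ are exactly those whose image lies in the span of the images of some at most $r$ probes. So there are at most $(wr+1)^r$ sets $I_\vartheta$. These sets are independent of the levels $\sigma_t$. Hoeffding's inequality gives $\PP(\theta^*\notin\Theta)\le T^{-2}$.

Suppose that an action $a$ of a covered set takes distinct values on $\theta_0,\dots,\theta_L\in\Theta$. Then $Q_\vartheta(a)\ne0$. So $Q_\vartheta$ is nonzero somewhere in every basket, and $|I_\vartheta|\ge w$. Each reward in $I_\vartheta$ is fitted by at most one $\theta_i$, yet each $\theta_i$ fits more than a $1/(L+1)$ fraction of them. This is impossible. Hence Lemma~\ref{lem:count} applies to $\Theta$ and every covered set.

\textbf{Step 3 (epochs).} Use epochs of lengths $1,2,4,\dots$, and freeze $\Theta$ at the start of each. Call a round \emph{ordinary} if its action set is covered by the baskets as they were at that start. Reduce these sets by Lemma~\ref{lem:count}, using a fixed selection rule. The reduced sets are conditionally i.i.d., have at most $(d+1)^{L-1}$ elements, and contain an optimal action if $\theta^*\in\Theta$. Run a fresh copy of Lemma~\ref{lem:ctx} on them. If $L=1$, they are singletons and cost nothing. On all other rounds, probe if required and otherwise play arbitrarily.

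Let $u_t$ be the probability that a fresh context is not covered after $t$ rounds. This sequence is nonincreasing, and its partial sums are expected numbers of probes. Hence $(t+1)u_t\le wr$. So each epoch has at most $wr$ non-ordinary rounds in expectation. Summing over the $O(\log T)$ epochs proves the theorem.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

The next lemma hides the true mean among a list of values. The bias that this creates is passed from rounds with small variance to rounds with large variance, and is visible only at the largest scale $\tau_J$.

\begin{lemma}[Masking]\label{lem:mask}
Let $0<2\eps\le\sigma_0$, $J\ge1$ and $0<\tau_0\le\dots\le\tau_J$. Let $f_0\ge\dots\ge f_J\ge0$ be functions that vanish on $[0,\sigma_0]$. Put $F_j=\E f_j(\sigma)$, $s=\sum_jF_j$ and $p_0=\nu([0,\sigma_0])$. Assume, for all $\sigma>\sigma_0$ and $1\le j\le J$, that
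\begin{equation}\label{eq:mask}
\sum_if_i(\sigma)\le\frac12,\qquad\sum_i\tau_i^2f_i(\sigma)\le\frac{\sigma^2}4,\qquad 8\eps\le\tau_0f_0(\sigma),\qquad8\eps\le\tau_{j-1}F_j.
\end{equation}
Let $U$ be uniform on a finite set $Y\subset[-\eps,\eps]$, with mean $\bar y$, and assume $p_0\max\{|Y|,2\}\le1-s$. Let $\mu\in Y$; if $p_0=0$, any $|\mu|\le\eps$ is allowed. Let $Q_\mu$ be a law with mean $(\mu-(1-s)\bar y)/F_J$ and second moment at most $2\tau_J^2$. Then
\[
W_\mu=(1-s)U+\sum_{j<J}F_j\,\mathrm{Unif}\{\pm\tau_j\}+F_JQ_\mu
\]
equals $\int P_\sigma\,\nu(d\sigma)$ for laws $P_\sigma$ with mean $\mu$ and variance at most $\sigma^2$.
\end{lemma}

\begin{proof}
The measure $D=((1-s)U-p_0\delta_\mu)/(1-s-p_0)$ is a probability law on $Y$. Put $f=\sum_jf_j$. Let $x_0(\sigma)=\mu-(1-f(\sigma))\operatorname{mean}(D)$ for $\sigma>\sigma_0$, and $x_0(\sigma)=0$ otherwise. Then $|x_0|\le2\eps$, and $\bar x=\E x_0(\sigma)$ equals $\mu-(1-s)\bar y$.

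For $j\ge1$, let $x_j=\bar xf_j/F_j$. By \eqref{eq:mask}, $|x_0|\le\tau_0f_0/4$ and $|x_j|\le\tau_{j-1}f_j/4$. Thus $|x_j-x_{j+1}|\le\tau_jf_j$ for $j<J$. So there is a nonnegative measure $S_{j,\sigma}$ on $\{\pm\tau_j\}$ with mass $f_j(\sigma)$ and first moment $x_j(\sigma)-x_{j+1}(\sigma)$.

Set $P_\sigma=\delta_\mu$ for $\sigma\le\sigma_0$, and otherwise
\[
P_\sigma=(1-f(\sigma))D+\sum_{j<J}S_{j,\sigma}+f_J(\sigma)Q_\mu.
\]
The first moments telescope to $\mu$. The second moment is at most $\eps^2+\sigma^2/2\le\sigma^2$. All the $x_j$ have expectation $\bar x$, so $S_{j,\sigma}$ averages to $F_j\,\mathrm{Unif}\{\pm\tau_j\}$. The remaining terms average to $(1-s)U+F_JQ_\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower} and Remark \ref{rem:subg}]
Replace $L$ by $\min\{L,d+1\}$. Fix $d$ and $\nu$, and let $T\to\infty$.

\textbf{Step 1 (the channel).} Consider a family of instances in which each action has a list $Y$ of at most $L$ possible means, all bounded by $\eps=O(T^{-1/2})$. First let $p<1/L$. Use Lemma~\ref{lem:mask} with
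\[
J=1,\qquad\tau_0=\tau_1=\tau,\qquad f_0=f_1=\tfrac18\min\{1,\sigma^2/\tau^2\}\mathbf 1\{\sigma>\sigma_0\}.
\]
Choose a small $\sigma_0$ and then a large $\tau$, so that $Lp_0\le1-s$ and $v:=\tau^2F_1\ge\bar\sigma^2/16$. All conditions of the lemma hold for large $T$. For every $|\mu|\le\eps$, let $Q_\mu$ be the law on $\{\pm\tau\}$ with the prescribed mean. This mean has absolute value at most $\tau/4$. By convexity and $\KL\le\chi^2$, for each action
\begin{equation}\label{eq:kl}
\KL(W_\mu\|W_{\mu'})\le F_1\,\KL(Q_\mu\|Q_{\mu'})\le\frac{2(\mu-\mu')^2}v.
\end{equation}
For $\mu\in Y$, the law $W_\mu$ is a valid reward law, and its support is bounded independently of $T$. Other values of $\mu$ serve only for comparison.

For the sub-Gaussian claim, take instead $\tau_0=\sigma_0<\tau_1=\tau$, $f_0=\kappa\mathbf 1\{\sigma>\sigma_0\}$ and $f_1=\kappa\mathbf 1\{\sigma\ge\tau\}$, with $\kappa=(1-Lp)/8$ and $\sigma_0$ small. Then \eqref{eq:kl} holds with $v=\kappa\tau^2\nu([\tau,\infty))$. For $\sigma>\sigma_0$, the law $P_\sigma$ is supported in $[-\sigma,\sigma]$. It is therefore $\sigma$-sub-Gaussian by Hoeffding's lemma.

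If $p=1/L$, regularity gives $\sigma_0$ with $\nu((0,\sigma_0])=0$. Apply the first construction to $\nu'=(1-\zeta)\nu+\zeta\nu(\cdot\mid\sigma>0)$, with $\zeta=T^{-2/3}$ and $\tau=T^{3/8}$. Now $s=O(T^{-3/4})$ and $\eps=o(1/\tau)$. So $Lp_0=1-\zeta\le1-s$ and \eqref{eq:mask} hold for large $T$, and $v\to\bar\sigma^2/8$. Use the resulting laws $P_\sigma$ under $\nu$. Since $T\,\KL(\nu'\|\nu)=O(T\zeta^2)\to0$, the law of the transcript changes by $o(1)$ in total variation. The simple regret changes by $o(T^{-1/2})$.

\textbf{Step 2 (the term $\min\{L,d\}$).} We use the standard multi-task family \citep{ls20}. Let $k=\min\{L-1,\lfloor d/2\rfloor\}$ and $m=\lfloor d/k\rfloor\ge2$. Identify $a\in[m]^k$ with $k^{-1/2}(e_{a_1},\dots,e_{a_k})$. For $z\in[m]^k$, let $\theta_z=u\sqrt k\,(e_{z_1},\dots,e_{z_k})$. The mean reward is $u\cdot\#\{i:a_i=z_i\}$, which takes $k+1\le L$ values. Put $u=\frac14\sqrt{mv/T}$, and let $P_z$ be the law of the transcript.

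Fix $i$ and all coordinates of $z$ other than $z_i$. Let $P_0$ be the law when task $i$ is omitted from the mean. By \eqref{eq:kl} and the chain rule, the average of $\KL(P_0\|P_z)$ over $z_i$ is at most $2u^2T/(mv)=1/8$. By Pinsker's inequality, the average of $P_z(\hat a_i=z_i)$ is at most $1/m+1/4\le3/4$. For uniform $z$, the simple regret is thus at least
\[
ku/4\ge c\sqrt{vd\min\{L,d\}/T}.
\]

\textbf{Step 3 (the term $\log d$).} Let $L\ge3$. We may assume $d\ge96$, since otherwise Step 2 suffices. Let $n\ge64$ be the largest power of $4$ with $3n/2\le d$, so $n>d/6$. By \citet{decaen00}, there are $n^2/2$ unit vectors $b_z\in\R^{3n/2-1}$ with pairwise inner products $\pm1/(\sqrt n+1)$. Take them as the actions. Let $\theta_z=ub_z$ with $u^2=vn\log(n/2)/(16T)$. Each action has at most three possible means.

Let $E_z$ be the event that $b_z$ is recommended or is played more than $T/n$ times. Let $P_0$ be the law with $\mu=0$ for every action. At most $n$ of the events $E_z$ occur together, so the average of $P_0(E_z)$ is at most $2/n$.

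Stop the interaction just before a play that would bring the count of $b_z$ above $T/n$. The stopped transcript determines $E_z$. By \eqref{eq:kl}, the divergence of its law under $P_z$ from its law under $P_0$ is at most
\[
\frac{2u^2}v\Big(\frac Tn+\frac Tn\Big)=\frac14\log\frac n2.
\]
Let $\bar P$ be the average of $P_z(E_z)$. Data processing and convexity give $\bar P\log(n/2)-\log2\le\frac14\log(n/2)$, so $\bar P\le1/2$. A wrong recommendation costs at least $u/2$. The simple regret is therefore at least $u/4\ge c\sqrt{vd\log(d)/T}$.

In both families $\|\theta_z\|_2\le1$ for large $T$. Taking the larger of the two bounds completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:horizon}}

\begin{proof}[Upper bound]
By \citet{lsw20}, there is a design $\pi$ on $O(d\log d)$ actions with $\|a\|^2_{V(\pi)^{-1}}\le2d$ on $\cA$. Play each of these actions $n\ge cT/(d\log d)$ times. Fix an admissible $\tau$ in the definition of $\Gamma$. Let $\beta=8\tau$, let $\psi$ be clipping to $[-\beta,\beta]$, and put
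\[
\ell=4\log T,\qquad x=5\big(G(\beta)+\beta\ell/n\big).
\]
Since $G(8\tau)\le8G(\tau)$, we have $x\le C(G(\tau)+d\tau/T)\log^2T$.

Consider one action. Given the past, Assumption~\ref{ass} implies
\[
\PP(|\eta_t|>\beta/2)\le\tfrac5{16},\qquad|\E\psi(\eta_t)|\le G(\beta),\qquad\E\psi(\eta_t)^2\le\beta G(\beta).
\]
By the Azuma--Hoeffding and Freedman inequalities, two events hold with probability at least $1-3T^{-4}$. First, more than $n/2$ rounds have $|\eta_t|\le\beta/2$. Second, $|\sum_t\psi(\eta_t)|\le2nG(\beta)+2\beta\ell<nx/2$.

If $x>\beta/2$, the sample median has error at most $x$. If $x\le\beta/2$, then
\[
\psi(\eta-x)\le\psi(\eta)-x\mathbf 1\{|\eta|\le\beta/2\}.
\]
So $\sum_t\psi(\eta_t-x)<0$, and symmetrically $\sum_t\psi(\eta_t+x)>0$. The estimator of \citet{huber64}, a root of $y\mapsto\sum_t\psi(r_t-y)$, then has error at most $x$.

Fit these estimates by $\pi$-weighted least squares. By Cauchy--Schwarz, the error at every action is at most $\sqrt{2d}\,x$. Recommending the best fitted action gives simple regret at most $2\sqrt{2d}\,x+T^{-2}$. Take the infimum over $\tau$.
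\end{proof}

\begin{proof}[Lower bound]
We may assume $\Gamma>0$. Let $J=\lfloor\log_2(T/d)\rfloor$, $\kappa=1/(4J+4)$ and $\sigma_0=\Gamma/4$. Put
\[
\tau_j=2^j\sigma_0,\qquad f_j(\sigma)=\kappa\min\{1,\sigma^2/\tau_j^2\}\mathbf 1\{\sigma>\sigma_0\}.
\]
Then $p_0=0$ and $\tau_jF_j=\kappa G(\tau_j)$. If $\nu([0,\tau_j])\ge3/4$, then $G(\tau_j)\ge\Gamma-d\tau_j/T\ge3\Gamma/4$. Otherwise $G(\tau_j)\ge\tau_j/4\ge\Gamma/16$. Hence \eqref{eq:mask} holds with $\eps=\kappa\Gamma/256$, and
\[
v:=\tau_J^2F_J\ge\frac{\kappa\Gamma^2T}{128d}.
\]
Take $Y=\{0\}$ and $Q_\mu=\mathcal N(\mu/F_J,\tau_J^2)$. This defines $W_\mu$ for all real $\mu$. By Lemma~\ref{lem:mask}, it is a valid reward law when $|\mu|\le\eps$.

Let $\cA=\{\pm d^{-1/2}\}^d$ and $\theta^*\sim\mathcal N(0,u^2I)$, with $u=\eps/\sqrt{8\log T}$. Consider the following ideal process. Let $c_t$ be the posterior mean of $\mu_t=\ip{\theta^*}{a_t}$ before the reward. The reward is $c_t$ plus a draw from $W_{\mu_t-c_t}$.

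Draws from the atoms of this law are almost surely recognizable and carry no information. With probability $F_J$, the draw is instead equivalent to a Gaussian measurement of $\mu_t$ with variance $F_Jv$. So the posterior is Gaussian with covariance $(u^{-2}I+H_t)^{-1}$, where $H_t\succeq0$ and $\E\operatorname{tr}H_T=T/v$. Since $(u^{-2}I+H_T)^{-1}\succeq u^2I-u^4H_T$, the final posterior mean $\hat\theta$ satisfies
\[
\E\|\hat\theta\|_2^2\le u^4T/v\le du^2/4.
\]
The expected optimal reward is $u\sqrt{2d/\pi}$. Any recommendation earns at most $\E\|\hat\theta\|_2\le u\sqrt d/2$ in expectation. The ideal simple regret is thus at least $u\sqrt d/4$.

The real environment follows the ideal process until $|\mu_t-c_t|>\eps$, and uses zero noise from then on. It satisfies Assumption~\ref{ass}. Given the past, $\mu_t-c_t$ is a centered Gaussian with variance at most $u^2$. So the switch occurs with probability at most $2T^{-3}$. Also $\PP(\|\theta^*\|_2>1)\le du^2\le256^{-2}$. The union of these two events has probability at most $1/256$. By Cauchy--Schwarz, it contributes at most $u\sqrt d/8$ to the ideal regret. Hence
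\[
\SR^*(T)\ge u\sqrt d/8\ge c\sqrt d\,\Gamma/\log^{3/2}T.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:burn}}

\begin{proof}
Use the multi-task family of Appendix~\ref{app:lower} with uniform $z\in[m]^k$. Put $\rho=m/(8T)$ and $u^2=\rho/(4\ell)$. Then $\rho\ell\le1/8$ and $\|\theta_z\|_2=uk\le1$.

\textbf{Step 1 (an ideal process).} All tasks start unrevealed. Task $i$ is \emph{hit} in round $t$ if $a_{t,i}=z_i$. Let $B_t$ and $X_t$ be the numbers of revealed and unrevealed tasks that are hit. Each unrevealed task that is hit becomes revealed independently with probability $\rho$. Let $S_t$ be the number of new revelations, and let $U_t$ be independent and uniform on $\{-\ell,\dots,\ell\}$. The reward is
\[
r_t=u(B_t+U_t+S_t/\rho).
\]
Its conditional mean is $u(B_t+X_t)=\ip{\theta_z}{a_t}$.

The rewards are determined by the record of actions, revelations and variables $U_t$. Given this record, the unrevealed coordinates of $z$ are independent. The probability that $z_i=j$ is proportional to $(1-\rho)^{n_{ij}}$, where $n_{ij}$ counts the past plays of $j$ in task $i$. The normalizing sum is at least $m-\rho T$, so each probability is at most $2/m$. Therefore
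\[
\PP(X_t>\ell\text{ for some }t\le T)\le T(2k/m)^{\ell+1}\le1/4.
\]
Also, a given task is revealed by time $T$ with probability at most $2\rho T/m=1/4$. So $\PP(\hat a_i=z_i)\le1/4+2/m\le1/2$.

\textbf{Step 2 (a valid environment).} Suppose that $X_t\le\ell$. The outcome $U_t=X_t$, $S_t=0$ has zero noise, and its probability is at least $(1-\rho)^\ell/(2\ell+1)\ge p$. The noise variance is at most $u^2(\ell^2+\ell/\rho)\le1/2$.

When $\sigma_t=0$, produce this outcome. When $\sigma_t=1$, draw from the ideal law of $U_t$ and the revelations, after removing mass $p$ from this outcome and renormalizing. The latter law gives noise with mean zero and variance at most $1/(2(1-p))\le1$. Once $X_t>\ell$, use zero noise forever.

This environment satisfies Assumption~\ref{ass}, and it can be coupled to agree with the ideal process with probability at least $3/4$. The recommendation therefore has at least $k/2-k/4$ wrong coordinates in expectation. Thus
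\[
\SR^*(T)\ge\frac{ku}4\ge\frac k{24}\sqrt{\frac m{\ell T}}.\qedhere
\]
\end{proof}

\end{document}
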